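\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{indentfirst}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\odds}{\operatorname{odds}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\QED}{\hfill\fbox{Q.E.D.}\par\medskip}

\title{Information Threshold, Unanimous Evidence\\ and Reversals of Belief}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balayla proposed the information threshold $(\phi_e,\rho_e)$ of a binary classifier as the point beyond which further evidence matters little. We determine how far this holds when the clues are exchangeable but not necessarily independent. Take $n$ clues, each with true positive rate $a$ and true negative rate $b$, and suppose that all are positive. Along this run the posterior can rise above $\rho_e$, fall below $\phi_e$ and rise again. We prove that the largest possible number of such swings is
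\begin{equation}\label{eq:abstract}
\sqrt{\frac{n\ln(1/a)}{M(L)}}+O(1),\qquad L=\frac{a}{1-b},
\end{equation}
where $M(L)$ is the modulus of the Gr\"otzsch ring, a ratio of elliptic integrals close to $\ln 4L$ for large $L$. The lower bound is an explicit construction, and the matching upper bound uses potential theory. We also find the sharp count for classifiers that are never worse than chance in any hidden state. Finally, on an endless run, the posterior can be prescribed asymptotically at times $t_0<t_1<\cdots$ if and only if $\sum 1/(t_j-t_{j-1})$ converges.
\end{abstract}

\section{Glossary of Terms}
The question studied here comes from screening theory, and its answer uses complex analysis. Table 1 collects the notation, which agrees with \cite{balayla} where the two overlap. Throughout, $0<c<a<1$, $0<\phi<1$, $0<u<v<1$, and $\odds(x)=x/(1-x)$.

\begin{center}
\begin{tabular}{|l|c|l|}
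\hline
\multicolumn{3}{|l|}{\textbf{Table 1. Notation}}\\ \hline
\textbf{Parameter} & \textbf{Notation} & \textbf{Definition}\\ \hline
True positive rate & $a$ & $P(\text{a given clue is positive}\mid H)$\\ \hline
False positive rate & $c=1-b$ & $P(\text{a given clue is positive}\mid \neg H)$\\ \hline
Likelihood ratio & $L$ & $a/c$\\ \hline
Prior & $\phi$ & $P(H)$\\ \hline
Posterior & $\rho_t$ & $P(H\mid\text{the first $t$ clues are positive})$\\ \hline
Information threshold & $\phi_e,\ \rho_e$ & $1/(1+\sqrt L)$ and $1-\phi_e$\\ \hline
Odds ratio of $[u,v]$ & $K$ & $\odds(v)/\odds(u)$\\ \hline
Slope range & $S$ & $\ln(1/a)$\\ \hline
Modulus & $M(K)$ & see equation \eqref{eq:M}\\ \hline
\end{tabular}
\end{center}

\section{Unanimous Evidence and the Limits of Persuasion}
One positive clue turns a prior $\phi$ into the posterior $a\phi/(a\phi+c(1-\phi))$. Balayla located the point $(\phi_e,\rho_e)$ where this curve bends most sharply \cite{balayla2020}, proved that $\phi_e+\rho_e=1$, and argued that little is gained by collecting evidence past it \cite{balayla}. In his marital status thought experiment, an observer finds clue after clue that a stranger is married, and grows steadily more confident.

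For conditionally independent clues this picture is correct. Each positive clue multiplies the odds by $L$. Once belief reaches $\phi_e$, the next positive clue carries it into $[\rho_e,1]$, where it stays for the rest of the run. However, \cite{balayla} does not specify how the clues depend on one another, and clues about one person usually share hidden causes.

Hidden causes are known to break monotonicity. The closest earlier work is that of Gunn et al.\ \cite{gunn}. They use two hidden states, one a rare failure of the test, and show that unanimous evidence first raises the posterior and then lowers it. They also describe a variant in which it rises once more. Hart and Rinott \cite{hart} show that a different quantity, the expected posterior of a false parameter, can have many modes as the sample grows. Neither paper asks how many large reversals a given amount of unanimous evidence can produce, and we know of no earlier answer.

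\section{Bayes' Theorem for a Run of Positive Clues}
\subsection{Exchangeable Classification Systems}
We assume that the clues form an infinite exchangeable binary sequence under each hypothesis. By de Finetti's theorem \cite[Ch.~VII]{feller}, there is then a hidden rate $p\in[0,1]$ given which the clues are independent and positive with probability $p$. A \emph{model} is thus a pair of probability measures $\nu_1,\nu_0$ on $[0,1]$ with means $a$ and $c$. They are the laws of $p$ under $H$ and $\neg H$. Put $m_i(t)=\int p^t\,d\nu_i(p)$, with $m_i(0)=1$. Bayes' theorem reads
\begin{equation}\label{eq:bayes}
\odds(\rho_t)=\odds(\phi)\,\frac{m_1(t)}{m_0(t)}.
\end{equation}
All models have the same one-clue curve, and hence the same information threshold. For real $t\ge0$, both $m_i$ are positive, nonincreasing and, by H\"older's inequality, log-convex.

\subsection{Swings}
A function \emph{makes $N$ swings} across a band $[u,v]$ if there are times $t_0<\dots<t_N$ at which it is alternately $\le u$ and $\ge v$, starting with either. We write $\Delta_j=t_j-t_{j-1}$. For the posterior, the times are nonnegative integers.

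By \eqref{eq:bayes}, swings of $\rho_t$ across $[u,v]$ are swings of $m_1/m_0$ across
\begin{equation}\label{eq:band}
\bigl[\alpha_*/\sqrt K,\ \alpha_*\sqrt K\bigr],\qquad
\alpha_*=\frac{\sqrt{\odds(u)\odds(v)}}{\odds(\phi)}.
\end{equation}
We call this a band of ratio $K$. For the threshold band $[\phi_e,\rho_e]$ we have $K=L$.

\section{Properties of the $\rho_t$ Curve}
\subsection{The Slope Used by a Swing}
Given swing times, let $I_j$ be the closed interval whose endpoints are the chord slopes of $\ln m_1$ and $\ln m_0$ over $[t_{j-1},t_j]$.

\begin{lem}\label{lem:slope}
We have $\max I_j\le\min I_{j+1}$ for $1\le j<N$. Moreover,
\begin{equation}\label{eq:slope}
\min I_j\ge -S+\sum_{i=2}^{j-1}\frac{\ln K}{\Delta_i}\quad(2\le j\le N),
\qquad\quad \sum_{i=2}^{N}\frac{\ln K}{\Delta_i}\le S.
\end{equation}
\end{lem}

\noindent\emph{Proof.} The difference of the two chord slopes alternates in sign and has absolute value at least $\ln K/\Delta_j$. So the function with the larger slope on one gap has the smaller slope on the next. Its chord slopes are nondecreasing by convexity, which proves the first claim. This step uses only log-convexity.

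The chord slope of $\ln m_1$ over $[t_0,t_1]$ is at least its chord slope over $[0,1]$, which is $-S$. All chord slopes are at most $0$. Thus $I_2,\dots,I_N$ lie in this order in $[-S,0]$ with disjoint interiors. Adding their lengths gives \eqref{eq:slope}. \QED

If $t_N\le n$, the Cauchy--Schwarz inequality now gives $N\le1+\sqrt{Sn/\ln K}$. This has the right order in $n$, but its constant is too large for every $K$, and by an unbounded factor as $K\downarrow1$.

\subsection{The Modulus of a Band}
Let $\mathcal K(r)=\int_0^1\bigl((1-x^2)(1-r^2x^2)\bigr)^{-1/2}dx$. For $K>1$ put
\begin{equation}\label{eq:M}
M(K)=\frac{\pi}{2}\,\frac{\mathcal K(\sqrt{1-K^{-2}})}{\mathcal K(K^{-1})}.
\end{equation}
This is the Gr\"otzsch modulus evaluated at $1/K$. It is smooth and increasing, and $\ln K<M(K)<\ln 4K$ \cite[Ch.~5]{avv}. We need two further classical facts. The first is that $\mu=M(K)$ satisfies
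\begin{equation}\label{eq:jacobi}
\prod_{l\ge1}\tanh^2\frac{(2l-1)\mu}{4}=\frac{\sqrt K-1}{\sqrt K+1}.
\end{equation}
Indeed, with $q=e^{-\mu/2}$, Jacobi's product formulas \cite[Chs.~2--3]{borwein} write the left side in terms of theta constants as
\[
\frac{\theta_4(q)}{\theta_3(q)}=\frac{\theta_3(q^4)-\theta_2(q^4)}{\theta_3(q^4)+\theta_2(q^4)}.
\]
Since $q^4=e^{-2\mu}$ is the nome of the elliptic modulus $1/K$, we have $\theta_2(q^4)/\theta_3(q^4)=K^{-1/2}$. For $K=L$, the right side of \eqref{eq:jacobi} is $\rho_e-\phi_e$.

The second fact concerns the Green function of the right half-plane,
\[
G(w,w')=\ln\left|\frac{w+\overline{w'}}{w-w'}\right|.
\]
It is the condenser computation behind Zolotarev's problems on rational functions \cite{akhiezer,gonchar}. We include a proof to fix the constant.

\begin{lem}\label{lem:eq}
Every interval $[\alpha_0,K\alpha_0]$ with $\alpha_0>0$ carries a probability measure $\omega$ without atoms whose potential $\int G(s,w)\,d\omega(s)$ is continuous, equals $\pi^2/(2M(K))$ on the interval, and is no larger elsewhere.
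\end{lem}

\noindent\emph{Proof.} Scale the interval to $[r,1]$, where $r=1/K$. Put $\mathcal K'=\mathcal K(\sqrt{1-r^2})$ and
\[
d\omega(s)=\frac{ds}{\mathcal K'\sqrt{(s^2-r^2)(1-s^2)}}.
\]
This is a probability measure. Its density is in $L^{3/2}$, so its potential is continuous. The potential is the real part of $\int\ln\frac{s+w}{s-w}\,d\omega(s)$. Substituting $y=s^2$, we find that the derivative of this integral is
\[
\frac1{\mathcal K'}\int_{r^2}^1\frac{dy}{(y-w^2)\sqrt{(y-r^2)(1-y)}}
=\frac{\pi}{\mathcal K'\sqrt{(r^2-w^2)(1-w^2)}}.
\]
The boundary values on $(r,1)$ are purely imaginary, so the potential is constant there. Integrating from $0$ to $r$ gives the constant $\pi\mathcal K(r)/\mathcal K'=\pi^2/(2M(K))$. The potential is harmonic off the interval and vanishes on the imaginary axis and at infinity. The maximum principle finishes the proof. \QED

\subsection{Counting Crossings at All Levels}
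A function that makes $N$ swings crosses every level inside the band at least $N$ times. We bound the crossings of one level by a Jensen-type inequality and then average over the levels. Jensen's formula has been used to count zeros in mixture problems, up to constant factors, for example by Polyanskiy and Wu \cite{pw}. Potential theory for polynomials with positive coefficients is developed by Bergweiler and Eremenko \cite{be}. Our sharp constant comes from applying Lemma \ref{lem:eq} twice, once to time and once to the level.

\begin{lem}\label{lem:main}
Let $f_i(z)=\int e^{zs}\,d\eta_i(s)$ for $i=0,1$, where the $\eta_i$ are nonzero positive measures on $\mathbb R$ and the integrals converge for $\re z>x_0$. Suppose that on $(x_0,\infty)$ both $f_i'/f_i$ take values in one interval of length $\sigma$. Let $d,T>0$. If $f_1/f_0$ makes $N$ swings across a band of ratio $K$ at real times in $[x_0+d,\,x_0+d+T]$, then for every $\beta>0$,
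\begin{equation}\label{eq:main}
N\le\frac{\sigma}{4\beta}+\frac1{M(K)}\left(\beta T+\ln\frac4{1-e^{-2\beta d}}\right).
\end{equation}
\end{lem}

\noindent\emph{Proof.} Translate so that $x_0=0$. Put $Y=\pi/(2\beta)$ and
\[
\Omega=\{x+iy:\ x>0,\ |y|<Y\}.
\]
The map $z\mapsto\sinh\beta z$ takes $\Omega$ conformally onto the right half-plane. Hence $\Omega$ has Green function $g(z,\zeta)=G(\sinh\beta z,\sinh\beta\zeta)$. The image of $[d,d+T]$ is an interval of ratio
\begin{equation}\label{eq:Q}
Q=\frac{\sinh\beta(d+T)}{\sinh\beta d}\le\frac{e^{\beta T}}{1-e^{-2\beta d}}.
\end{equation}
Pull the measure of Lemma \ref{lem:eq} back to a probability measure $\omega$ on $[d,d+T]$. Its potential $U(\zeta)=\int g(x,\zeta)\,d\omega(x)$ equals $\gamma=\pi^2/(2M(Q))$ on that interval.

In each of the upper and lower halves of $\Omega$, the function $U$ is harmonic. It is at most $\gamma$ on the real axis, and it tends to $0$ on the other two sides and at infinity. The maximum principle gives $U(x+iy)\le\gamma(1-|y|/Y)$, and so
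\begin{equation}\label{eq:slice}
\int_{-Y}^{Y}U(x+iy)\,dy\le\gamma Y\qquad(x>0).
\end{equation}

Fix a level $\alpha$ in the interior of the band. Put
\[
F(z)=f_1(z)-\alpha f_0(z),\qquad \Lambda(x)=\ln\bigl(f_1(x)+\alpha f_0(x)\bigr).
\]
Since the measures are positive, $\Lambda$ is smooth and convex, and $\ln|F(z)|\le\Lambda(\re z)$. The derivative $\Lambda'$ is a convex combination of the $f_i'/f_i$, so $\int_0^\infty\Lambda''\le\sigma$. Define
\[
V(z)=\frac1{2\pi}\iint_\Omega g(z,x+iy)\,\Lambda''(x)\,dx\,dy\ \ge0.
\]
By Tonelli's theorem and \eqref{eq:slice},
\begin{equation}\label{eq:V}
\int V\,d\omega\le\frac{\gamma Y\sigma}{2\pi}=\frac{\gamma\sigma}{4\beta}.
\end{equation}
In particular $V$ is not identically infinite. It is the Green potential of a smooth density, so it is smooth and its Laplacian is $-\Lambda''(\re z)$. Therefore $W(z)=\Lambda(\re z)+V(z)$ is a harmonic majorant of $\ln|F|$ on $\Omega$.

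The function $F$ has distinct real zeros $\tau_1,\dots,\tau_N$ in $[d,d+T]$, one for each swing. If $\widetilde W$ is a harmonic conjugate of $W$, then $Fe^{-W-i\widetilde W}$ is holomorphic and bounded by $1$. Mapping $\Omega$ to the disc and dividing by the Blaschke factors of these zeros gives $\ln|F|-W\le-\sum_j g(\cdot,\tau_j)$. For real $x>0$, with $R=f_1/f_0$, this says
\[
\sum_{j=1}^N g(x,\tau_j)\le V(x)+\ln\frac{R(x)+\alpha}{|R(x)-\alpha|}=V(x)+G(\alpha,R(x)).
\]
Integrate against $\omega$. By \eqref{eq:V} and $U(\tau_j)=\gamma$,
\begin{equation}\label{eq:level}
N\gamma\le\frac{\gamma\sigma}{4\beta}+\int G(\alpha,R(x))\,d\omega(x).
\end{equation}

Now average \eqref{eq:level} over $\alpha$, using the measure that Lemma \ref{lem:eq} provides for the band. Whatever the value of $R(x)$, the average of $G(\alpha,R(x))$ is at most $\pi^2/(2M(K))$. Dividing by $\gamma$, we obtain
\[
N\le\frac{\sigma}{4\beta}+\frac{M(Q)}{M(K)}.
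\]
The bound $M(Q)<\ln4Q$ and \eqref{eq:Q} give \eqref{eq:main}. \QED

\subsection{Curves with the Most Swings}
The examples come from a polynomial whose zeros form a geometric progression. This is the device of Newman's rational approximation to $|x|$ \cite{newman}. For integers $N\ge1$ and $D\ge0$, and for $\mu>0$, write
\begin{equation}\label{eq:Pi}
\Pi(X)=\prod_{i=1}^N\bigl(1+e^{-\mu(D+i-1/2)}X\bigr)=\sum_{k=0}^N w_kX^k=A(X)+B(X),
\end{equation}
where $A$ is the even part and $B$ the odd part. All $w_k$ are positive, and $w_0=1$.

\begin{lem}\label{lem:newman}
Let $\mu=M(K)$ and $X_j=e^{\mu(D+j)}$ for $0\le j\le N$. Then $A(X_j)/B(X_j)$ is at least $\sqrt K$ for even $j$ and at most $1/\sqrt K$ for odd $j$.
\end{lem}

\noindent\emph{Proof.} We have
\[
\frac{A(X_j)-B(X_j)}{A(X_j)+B(X_j)}=\frac{\Pi(-X_j)}{\Pi(X_j)}=\prod_{i=1}^N\tanh\frac{(2i-2j-1)\mu}{4}.
\]
Exactly $j$ factors are negative. Each positive odd number occurs at most twice among the numbers $|2i-2j-1|$. By \eqref{eq:jacobi}, the product has absolute value at least $(\sqrt K-1)/(\sqrt K+1)$. \QED

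For real times, this already settles the extremal problem.

\begin{cor}\label{cor:real}
Let $\sigma,T>0$. Consider ratios of Laplace transforms of two nonzero finite positive measures on $[0,\sigma]$. The largest number $N^*$ of swings that such a ratio can make in $[0,T]$ across a band of ratio $K$ satisfies
\[
\left\lfloor\sqrt{\frac{\sigma T}{M(K)}}\right\rfloor\le N^*\le\sqrt{\frac{\sigma T}{M(K)}}+\frac{\ln4}{M(K)}.
\]
\end{cor}

\noindent\emph{Proof.} In Lemma \ref{lem:main} take $x_0=-d$ and $\beta=\frac12\sqrt{\sigma M(K)/T}$, and let $d\to\infty$. For the lower bound, let $N\ge1$ satisfy $N^2M(K)\le\sigma T$. Apply Lemma \ref{lem:newman} with $D=0$ and $X=e^{\mu Nt/T}$. The exponents $k\mu N/T$ lie in $[0,\sigma]$, and a constant factor moves the band to any desired position. \QED

For $K\ge4$ this leaves at most two possible values of $N^*$. No choice of exponents, discrete or continuous, beats an arithmetic progression by more than one swing.

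\section{The Number of Swings Across the Threshold}
We now return to integer times and to prescribed values of $a$, $b$ and $\phi$. Equation \eqref{eq:abstract} is the case $[u,v]=[\phi_e,\rho_e]$ of the following theorem.

\begin{thm}\label{thm:main}
Let $N_n$ be the largest number of swings of $\rho_0,\dots,\rho_n$ across $[u,v]$, over all models. There is a constant $C=C(a,b,\phi,u,v)$ such that for all $n\ge1$,
\begin{equation}
\boxed{\ \sqrt{\frac{n\ln(1/a)}{M(K)}}-C\ \le\ N_n\ \le\ \sqrt{\frac{n\ln(1/a)}{M(K)}}+C_K\ }
\end{equation}
where $C_K=4+M(K)^{-1}\ln\bigl(4/(1-K^{-1/2})\bigr)$. If $K\ge7$, then $C_K<5$.
\end{thm}

\subsection{Proof of the Upper Bound}
Let $t_0<\dots<t_N\le n$ be swing times. Put
\[
\beta=\tfrac12\sqrt{S M(K)/n},\qquad d=\frac{\ln K}{4\beta}.
\]
Call the gap $\Delta_j$ \emph{long} if $\Delta_j\ge d$, and \emph{short} otherwise. A short gap has $\ln K/\Delta_j>4\beta$. If no gap with $j\ge3$ is long, then \eqref{eq:slope} gives $N\le2+S/(4\beta)$, which suffices.

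Otherwise let $k\ge3$ be the least index with $\Delta_k$ long, and put $x_0=t_{k-1}$. For $x>x_0$, convexity places both $m_i'(x)/m_i(x)$ in $[\min I_{k-1},0]$. The gaps with indices $3,\dots,k-2$ are short, so by \eqref{eq:slope} this interval has length
\[
\sigma\le S-4\beta(k-4).
\]
For $\re z>0$, the $m_i(z)$ are Laplace transforms in the variable $s=\ln p$. The times $t_k,\dots,t_N$ lie in $[x_0+d,\,x_0+d+n]$. Since $e^{-2\beta d}=K^{-1/2}$, Lemma \ref{lem:main} gives
\[
N-k\le\frac{S}{4\beta}-(k-4)+\frac{\beta n}{M(K)}+\frac1{M(K)}\ln\frac4{1-K^{-1/2}}.
\]
The index $k$ cancels, and the two terms containing $\beta$ add up to $\sqrt{Sn/M(K)}$. Finally, for $K\ge7$ we have $4/(1-K^{-1/2})<7<e^{M(K)}$, so $C_K<5$. \QED

\subsection{Proof of the Lower Bound}\label{sec:lower}
We may assume that $n$ is large. Let $\alpha_*$ be as in \eqref{eq:band}. Fix an integer $D\ge2$, independent of $n$, such that
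\[
\prod_{i\ge1}\bigl(1+e^{-M(K)(D+i-3/2)}\bigr)\le1+\min(1,c\alpha_*).
\]
Put
\[
\mu=M\bigl(K(1+1/n)\bigr),\qquad h=\bigl\lfloor\sqrt{n\mu/S}\bigr\rfloor,\qquad N=\lfloor Sh/\mu\rfloor-D.
\]
Then $N\mu/h\le S$ and $(D+N)h\le n$. Since $\mu=M(K)+O(1/n)$, we also have $N=\sqrt{Sn/M(K)}+O(1)$. Form the polynomial \eqref{eq:Pi} with these parameters. As $\mu\ge M(K)$, the choice of $D$ ensures
\begin{equation}\label{eq:small}
1\le A(1)\le A(e^\mu)\le2,\qquad B(1)\le B(e^\mu)\le c\alpha_*.
\end{equation}

\emph{The law under $H$.} Let $p_0=aA(1)/A(e^{\mu/h})$ and $p_k=p_0e^{k\mu/h}$, and define
\[
\nu_1=\frac1{A(1)}\sum_{k\ \mathrm{even}}w_k\,\delta_{p_k}.
\]
This is a probability measure with mean $a$. Since $p_0\le a$, all the rates satisfy $p_k\le ae^S=1$. Jensen's inequality for $y\mapsto y^{1/h}$ gives
\[
a/p_0\le\bigl(A(e^\mu)/A(1)\bigr)^{1/h}\le2^{1/h}.
\]
Hence $p_0\ge\sqrt{ac}>c$ for large $n$.

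\emph{The law under $\neg H$.} Let $\epsilon=B(1)/(\alpha_*A(1))$, which is at most $c$ by \eqref{eq:small}. Define
\[
\nu_0=\frac1{\alpha_*A(1)}\sum_{k\ \mathrm{odd}}w_k\,\delta_{p_k}+(1-\epsilon)\,\delta_{p_*}.
\]
The mean of this probability measure is at most $c$ when $p_*=0$ and at least $c$ when $p_*=c$. Choose $p_*\in[0,c]$ to make it exactly $c$.

\emph{The swings.} At the integer time $t=(D+j)h\le n$, where $0\le j\le N$, we have
\[
m_1(t)=\frac{p_0^t\,A(X_j)}{A(1)},\qquad
m_0(t)=\frac{p_0^t\,B(X_j)}{\alpha_*A(1)}+(1-\epsilon)p_*^t.
\]
Here $B(X_j)\ge w_1X_0\ge e^{-\mu/2}$. The ratio of the second term of $m_0(t)$ to the first is therefore at most $2\alpha_*e^{\mu/2}(c/a)^{h/2}=o(1/n)$. Uniformly in $j$,
\[
\frac{m_1(t)}{m_0(t)}=\alpha_*\frac{A(X_j)}{B(X_j)}\bigl(1+o(1/n)\bigr).
\]
Lemma \ref{lem:newman} applies with ratio $K(1+1/n)$, and the spare factor $\sqrt{1+1/n}$ absorbs the error. So $m_1/m_0$ makes $N$ swings across the band \eqref{eq:band}. \QED

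\subsection{The Marital Status Experiment with Hidden Causes}
A small example, of the kind considered in \cite{gunn}, shows the mechanism. Take $a=0.95$ and $b=0.99$, so that $\phi_e\approx0.093$ and $\rho_e\approx0.907$. One married person in $10^8$ displays every clue. One unmarried person in $200$ displays each clue with probability $0.975$. Within each class, everyone else has the common rate that gives the stated $a$ and $b$. Table 2 starts from the prior $0.1$, which is already past the threshold.

\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
\multicolumn{5}{|l|}{\textbf{Table 2. Belief along a positive run}}\\ \hline
Number of clues $t$ & 0 & 1 & 250 & 750\\ \hline
Posterior $\rho_t$ & 0.100 & 0.913 & 0.033 & 0.975\\ \hline
\end{tabular}
\end{center}

Each reversal occurs when a rarer group with a higher rate becomes the best explanation of the run. The construction in Section \ref{sec:lower} packs such groups between the rates $a$ and $1$ as tightly as Theorem \ref{thm:main} allows.

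Table 3 evaluates the leading term for three classifiers from \cite{balayla}. The last two have the same likelihood ratio, so they have the same threshold and the same area under the curve, which is the measure of adequacy used there. Their leading terms nevertheless differ by a factor of more than six.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
\multicolumn{5}{|l|}{\textbf{Table 3. Swings across $[\phi_e,\rho_e]$}}\\ \hline
$a$ & $b$ & $L$ & $M(L)$ & Leading term of $N_n$\\ \hline
0.95 & 0.99 & 95 & 5.940 & $0.093\sqrt n$\\ \hline
0.99 & 0.985 & 66 & 5.576 & $0.042\sqrt n$\\ \hline
0.66 & 0.99 & 66 & 5.576 & $0.273\sqrt n$\\ \hline
\end{tabular}
\end{center}

\subsection{What if the classifier is never worse than chance?}
One might suspect that the swings require hidden states in which the clues point the wrong way. Call a model \emph{ordered} if $\nu_1([p,1])\ge\nu_0([p,1])$ for all $p$. By the quantile coupling, this means that there is a hidden state, independent of the hypothesis, given which the true positive rate is always at least the false positive rate. The pottery and identity parade models tabulated in \cite{gunn} are ordered.

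In an ordered model $\rho_t>\phi$ for all $t\ge1$, so there is at most one swing when $\phi\ge u$. When $\phi<u$, only the constant changes.

\begin{thm}\label{thm:ordered}
Let $\phi<u$. Over all ordered models, the largest number of swings of $\rho_0,\dots,\rho_n$ across $[u,v]$ is
\begin{equation}
\sqrt{\frac{n\ln(1/a)}{M(K_\phi)}}+O(1),\qquad
K_\phi=\frac{\odds(v)-\odds(\phi)}{\odds(u)-\odds(\phi)}.
\end{equation}
The implied constant depends only on $a,b,\phi,u,v$.
\end{thm}

\noindent\emph{Proof.} By \eqref{eq:bayes}, swings of $\rho_t$ are swings of $(m_1-m_0)/m_0$ across a fixed band of ratio $K_\phi$.

\emph{Upper bound.} For $\re z>0$ put
\begin{align*}
f_1(z)&=\frac{m_1(z)-m_0(z)}{z}=\int_0^1p^{z-1}(\nu_1-\nu_0)([p,1])\,dp,\\
f_0(z)&=\frac{m_0(z)}{z}=\int_0^1p^{z-1}\nu_0([p,1])\,dp.
\end{align*}
These are Laplace transforms of nonzero positive measures on $(-\infty,0]$. For $j\ge2$, define intervals $I_j'$ from $f_1,f_0$ as $I_j$ was defined from $m_1,m_0$. The first claim of Lemma \ref{lem:slope} holds for them too. One endpoint of $I'_j$ is the chord slope of $\ln m_0(x)-\ln x$, so
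\begin{equation}\label{eq:prime}
\min I'_{j+1}\ge\max I'_j\ge\min I_j-1/t_{j-1}.
\end{equation}

Take $\beta=\frac12\sqrt{SM(K_\phi)/n}$ and $d=\ln K/(4\beta)$, and define long gaps as before. If at most three of $\Delta_2,\dots,\Delta_N$ are long, then \eqref{eq:slope} gives $N\le4+S/(4\beta)$. Otherwise let $\Delta_k$ be the fourth long one. Then $t_{k-3}\ge d$, and at least $k-7$ of $\Delta_2,\dots,\Delta_{k-3}$ are short. Equations \eqref{eq:slope} and \eqref{eq:prime}, with $j=k-2$, give
\[
-\min I'_{k-1}\le S-4\beta(k-7)+\frac{4\beta}{\ln K}.
\]
Apply Lemma \ref{lem:main} to $f_1,f_0$ with $x_0=t_{k-1}$, $\sigma=-\min I'_{k-1}$, $T=n$ and ratio $K_\phi$. The index $k$ cancels again, leaving
\[
N\le\frac{S}{4\beta}+\frac{\beta n}{M(K_\phi)}+O(1)=\sqrt{\frac{Sn}{M(K_\phi)}}+O(1).
\]

\emph{Lower bound.} Choose $D,\mu,h,N$ as in Section \ref{sec:lower}, with $K_\phi$ in place of $K$ and with $\alpha_*$ the geometric mean of the endpoints of the new band. Put $Z=A(1)+B(1)/\alpha_*$ and
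\[
\nu_1=\frac1Z\sum_{k\ \mathrm{even}}w_k\delta_{p_k}+\frac1{\alpha_*Z}\sum_{k\ \mathrm{odd}}w_k\delta_{p_k},\qquad p_k=p_0e^{k\mu/h},
\]
where $p_0$ is chosen to give mean $a$. By \eqref{eq:small} and Jensen's inequality, $1\le Z\le3$ and $3^{-1/h}a\le p_0\le a$. Thus $\sqrt{ac}\le p_k\le1$ for large $n$. The odd atoms have total mass $\epsilon\le c$.

Obtain $\nu_0$ by moving all the even atoms down to one point $p_*\in[0,c]$, chosen as before to give mean $c$. This model is ordered. At $t=(D+j)h$,
\[
m_1-m_0=\frac{p_0^tA(X_j)}{Z}-(1-\epsilon)p_*^t,\qquad
m_0=\frac{p_0^tB(X_j)}{\alpha_*Z}+(1-\epsilon)p_*^t.
\]
Since $A(X_j)\ge1$ and $B(X_j)\ge e^{-\mu/2}$, the terms in $p_*$ again have relative size $o(1/n)$. Lemma \ref{lem:newman} gives $N$ swings. \QED

\subsection{What happens on an endless run?}
The extremal models above depend on $n$. The thought experiment in \cite{balayla} allows the clues to continue forever, so we also ask what a single model can do.

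\begin{thm}\label{thm:infinite}
Fix $a,b,\phi$ and integers $0\le t_0<t_1<\cdots$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\sum_j1/\Delta_j<\infty$.
\item[(ii)] For every sequence $y_j\in[0,1]$ there is a model with $\rho_{t_j}-y_j\to0$.
\item[(iii)] For some model and some band $[u,v]$, the values $\rho_{t_j}$ are eventually alternately $\le u$ and $\ge v$.
\end{enumerate}
\end{thm}

\noindent\emph{Proof.} Alternating targets $0$ and $1$ show that (ii) implies (iii). Lemma \ref{lem:slope} shows that (iii) implies (i).

Assume (i). Choose $\lambda_j\ge1$ with $\lambda_j\to\infty$ and $\sum\lambda_j/\Delta_j<\infty$. After dropping finitely many times and renumbering, we may assume that $2\sum_{j\ge1}\lambda_j/\Delta_j<S$. Put
\[
p_j=\exp\Bigl(-2\sum_{i>j}\lambda_i/\Delta_i\Bigr)\in(a,1).
\]
Define affine functions by $\ell_0(t)=t\ln p_0$ and
\[
\ell_j(t)-\ell_{j-1}(t)=\lambda_j\,\frac{2t-t_{j-1}-t_j}{\Delta_j}.
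\]
This difference is at least $\lambda_j$ for $t\ge t_j$ and at most $-\lambda_j$ for $t\le t_{j-1}$. It follows that $e^{\ell_j(t)}=w_jp_j^t$ with weights $w_j=e^{\ell_j(0)}\le e^{-j}$. Summing two geometric series also gives, for $j\ge1$,
\[
\sum_{i\ne j}e^{\ell_i(t_j)}\le2\bigl(e^{-\lambda_j}+e^{-\lambda_{j+1}}\bigr)e^{\ell_j(t_j)}.
\]

Choose $\epsilon>0$ so small that the measures
\[
\epsilon\sum_j\frac{y_j}{\phi}\,w_j\delta_{p_j},\qquad
\epsilon\sum_j\frac{1-y_j}{1-\phi}\,w_j\delta_{p_j}
\]
both have mass at most $c$. As in Section \ref{sec:lower}, one extra atom in $[0,a]$ completes the first to a probability measure $\nu_1$ with mean $a$. One extra atom in $[0,c]$ completes the second to $\nu_0$ with mean $c$. At time $t_j$ each extra atom contributes at most $a^{t_j}=o(p_0^{t_j})$, and $p_0^{t_j}\le e^{\ell_j(t_j)}$. Therefore
\begin{align*}
\phi\,m_1(t_j)&=\epsilon e^{\ell_j(t_j)}\bigl(y_j+o(1)\bigr),\\
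(1-\phi)\,m_0(t_j)&=\epsilon e^{\ell_j(t_j)}\bigl(1-y_j+o(1)\bigr),
\end{align*}
and $\rho_{t_j}=y_j+o(1)$. \QED

For example, one fixed model can alternate between beliefs tending to $0$ and beliefs tending to $1$ at the times $\lfloor j^2\ln^2j\rfloor$. No model can alternate across any fixed band at all the times $j^2$.

\section{Implications and conclusion}
The identity $\phi_e+\rho_e=1$ describes the effect of one clue. Using it to judge that further confirmation cannot matter requires an assumption on how the clues depend on one another. Conditional independence is enough. Exchangeability is not enough for any fixed imperfect classifier, however accurate. What exchangeability does guarantee is that $n$ confirmations carry belief across the threshold band at most $\sqrt{n\ln(1/a)/M(L)}+C_L$ times, and only the additive constant in this guarantee can be improved.

These are worst-case statements about the unanimous run of the thought experiment. Each upward swing divides $m_0$ by at least $K$, and each downward swing does the same to $m_1$. A run with $N$ swings therefore has probability at most $K^{-\lfloor N/2\rfloor}$, and on typical data the posterior converges as usual. An observer who does meet a long unanimous run cannot tell from $a$, $b$ and the threshold alone whether the conclusion is settled.

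\end{document}
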